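\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Lossless Lyapunov-Metzler conditions with sign tests for the co-design of aperiodic sampled-data min-jumping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briat gave sufficient Lyapunov-Metzler conditions for the co-design of a min-jumping rule and a sampled-data controller under a range dwell-time constraint. We extend them to conditions that are necessary and sufficient for stabilizability by an arbitrary causal controller, for linear impulsive and switched impulsive systems. Modes may be repeated with different gains, the Metzler matrix may depend on the dwell-time, and $r$ layers of three-term inequalities, called sign tests, are added. The conditions are exact at the explicit level $r=1+\lfloor15(d-1)\ln\max\{1,L\}\rfloor$, where $d\ge2$ is the dimension of the augmented state and $L$ is the largest norm of an open-loop transition matrix over one sampling interval. This level is independent of the stability margin and of the gains, and its order $d\ln L$ is optimal in the worst case. When no gain is designed and all transition matrices contract areas, no sign test is needed. Equivalent clock-dependent and sum of squares conditions are given, which are convex once the mode labels and the multipliers are fixed. The number of quadratic forms is finite but is not bounded a priori.
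\end{abstract}

\section{Introduction}

A controller that receives measurements at irregular times often has two decisions to make at each arrival: which mode to activate and which input to hold. A convenient way to make both is to attach a quadratic form and a gain to each mode and to select the form of smallest value. Geromel and Colaneri \cite{GC} introduced the Lyapunov-Metzler inequalities to certify such rules. Briat \cite[Theorems 3 and 12]{Briat} extended them to the co-design problem for impulsive and switched impulsive systems with aperiodic sampling, and gave equivalent clock-dependent conditions in the spirit of \cite{AS,Briat13}. These conditions are only sufficient for stabilizability. The converse results of \cite{Briat} compare the sum of squares (SOS) relaxation with the Lyapunov-Metzler inequalities, and the use of a Metzler matrix depending on the dwell-time is left open there.

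More is known in discrete time, which corresponds to periodic sampling. Stabilizability is equivalent to the existence of a control-Lyapunov function that is a minimum of quadratic forms \cite{ZAHV} and, without inputs, to a set-covering condition \cite{FJ}. These criteria are not matrix inequalities. Fiacchini, Girard and Jungers \cite{FGJ} generalized the Lyapunov-Metzler inequalities, notably by repeating modes, and obtained linear matrix inequalities (LMIs) that characterize the more restrictive property of periodic stabilizability; co-design is treated in \cite{FT}. Conditions based on the $S$-procedure are studied in \cite{HKD,KDH}. Stabilizable systems need not be periodically stabilizable \cite{SU,JM}. For planar systems without inputs, Lee and Hu \cite{LH} closed this gap by using sufficiently fine partitions of the state space. For the different problem in which the switching is external and only the input is designed, an asymptotically necessary LMI hierarchy is given in \cite{ADG25}, and memory is shown to be unnecessary in \cite{ADG26}. In that problem the value function is convex, which fails when the controller selects the mode \cite{JM}.

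This paper gives necessary and sufficient conditions for the problem of \cite{Briat}, in which the mode and the input are both designed and the next sampling instant is unknown. The controller is still a min-jumping rule with finitely many quadratic forms and linear gains, although a mode may carry several of them. The new ingredient is a \emph{sign test}: three matrix inequalities expressing that, among three real numbers, two have a nonnegative product. Theorem \ref{th:main} shows that, together with a dwell-time dependent Metzler matrix, an explicit number $r$ of layers of sign tests removes all conservatism. This number is computed from the open-loop matrices alone and does not grow as the system approaches the boundary of stabilizability. Its order is optimal in the worst case, and the threshold is exact for planar jump systems (Proposition \ref{prop:sharp}). We also determine what can be certified without sign tests (Proposition \ref{prop:zero}). We are not aware of an earlier exactness result at an explicit level, even for periodic sampling without inputs. Two limitations remain: the conditions are not jointly convex in all the variables, as in \cite{Briat}, and the number of quadratic forms is not bounded a priori.

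The proof regards quadratic forms as linear functions on the cone of positive semidefinite matrices. Conservatism comes from the matrices of rank at least two. We measure the distance to rank one by a function that each layer of sign tests reduces by a fixed factor. Up to a factor two, this function is the negativity of a pure state in quantum information theory \cite{VW}. The use of disjunctions to strengthen a semidefinite relaxation is familiar in quadratic programming \cite{SBL}, and the remark on three signs also underlies the triangle inequalities for the cut polytope.

\medskip
\noindent\textbf{Notations.} We write $\mathbb S^d$ and $\mathbb S^d_{\succ0}$ for the symmetric and the positive definite $d\times d$ matrices, and $\He[Z]:=Z+Z^T$. The singular values of $Z$ are $s_1(Z)\ge s_2(Z)\ge\cdots$. Its spectral, Frobenius and nuclear norms are $\|Z\|$, $\|Z\|_F$ and $\|Z\|_*$, and $\wedge^2Z$ is its second exterior power. The Euclidean norm is $|\cdot|$. A matrix is \emph{stochastic} if its entries are nonnegative and its columns sum to one. The index $q\in\{1,2,3\}$ is taken modulo 3. We fix unit vectors $b_1,b_2,b_3\in\mathbb R^2$ with zero sum. They satisfy
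\begin{equation}\label{eq:b}
\He[b_qb_{q+1}^T]=2b_{q+2}b_{q+2}^T-\tfrac32I_2 .
\end{equation}

\section{Problem formulation and motivations}

The systems under study are
\begin{equation}\label{eq:gen}
\begin{array}{rcll}
\dot x(t)&=&A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),& t\in(t_k,t_{k+1}),\\
u(t)&=&v_k,& t\in(t_k,t_{k+1}],\\
x(t_k^+)&=&J_{\sigma(t_k^+),\sigma(t_k)}x(t_k),& k\ge0,
\end{array}
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the mode $\sigma\in\{1,\ldots,N\}$ is constant on each $(t_k,t_{k+1}]$. The dwell-times $T_k:=t_{k+1}-t_k$ are arbitrary in $\Theta:=[T_{min},T_{max}]$, with $0<T_{min}\le T_{max}<\infty$. At time $t_k$ the controller selects $\sigma(t_k^+)$ and $v_k$ without knowing $T_k$. We set $\chi_k:=\col(x(t_k),u(t_k))$ and $d:=n+m$. We assume that $d\ge2$ and allow $m=0$.

\begin{definition}\label{def:stab}
The system is \emph{stabilizable} if, for every initial state and mode, $\sigma(t_k^+)$ and $v_k$ can be chosen as functions of $T_0,\ldots,T_{k-1}$ so that $\chi_k\to0$ for every sequence of dwell-times in $\Theta$.
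\end{definition}

This covers every deterministic causal controller, including nonlinear, discontinuous and dynamic ones. No uniformity of the convergence is required.

\begin{problem}
Find matrix inequalities that are feasible if and only if the system is stabilizable, and whose solutions provide a stabilizing min-jumping rule with linear gains.
\end{problem}

Two obstacles prevent the conditions of \cite{Briat} from solving this problem. First, a constant Metzler matrix averages the successors of a mode with the same weights for all dwell-times, although the right successor may depend on the dwell-time. Second, Lyapunov-Metzler inequalities force some closed-loop transition matrix to contract volumes, which stabilizability does not require. Section \ref{sec:ex} gives an example of each.

\section{Results for sampled-data impulsive systems}\label{sec:imp}

\subsection{Preliminaries}

In this section the flow does not depend on the mode, and the jump depends only on the new mode $p=\sigma(t_k^+)$. Then
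\begin{equation}\label{eq:sys}
\chi_{k+1}=e^{\bar AT_k}(\bar J_p^0\chi_k+\bar J_p^1v_k),\quad
\bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\
\bar J_p^0=\begin{bmatrix}J_p&0\\0&0\end{bmatrix},\
\bar J_p^1=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation}
We never use this block structure, so $\bar A,\bar J_p^0\in\mathbb R^{d\times d}$ and $\bar J_p^1\in\mathbb R^{d\times m}$ may be arbitrary. In particular, a mode with a prescribed gain is described by $\bar J_p^1=0$. Define
$$\Phi_{p,K}(\theta):=e^{\bar A\theta}(\bar J_p^0+\bar J_p^1K).$$

A controller consists of an integer $M$ and, for $i=1,\ldots,M$, a mode label $p_i$, a gain $K_i\in\mathbb R^{m\times d}$ and a matrix $P_i^0\in\mathbb S^d_{\succ0}$. It applies the min-jumping rule
\begin{equation}\label{eq:rule}
i_k\in\argmin_{i\in\{1,\ldots,M\}}\chi_k^TP_i^0\chi_k,\qquad \sigma(t_k^+)=p_{i_k},\qquad v_k=K_{i_k}\chi_k,
\end{equation}
where ties are broken arbitrarily. We write $\bar J_i:=\bar J_{p_i}^0+\bar J_{p_i}^1K_i$ and $\Phi_i(\theta):=e^{\bar A\theta}\bar J_i$.

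\begin{definition}\label{def:level}
Let $r\ge0$ be an integer. The \emph{conditions of level $r$} are feasible if there exist $M$, labels $p_i$, gains $K_i$, matrices $P_i^0,\ldots,P_i^r\in\mathbb S^d_{\succ0}$, a stochastic $M\times M$ matrix $\Pi(\theta)$ continuous in $\theta\in\Theta$, constant stochastic matrices $\Pi^{\ell,q}$ and vectors $a_i^{\ell,q}\in\mathbb R^d$ such that
\begin{equation}\label{eq:LM}
\bar J_i^Te^{\bar A^T\theta}\Big(\sum_{j=1}^M\pi_{ji}(\theta)P_j^r\Big)e^{\bar A\theta}\bar J_i\prec P_i^0
\end{equation}
and
\begin{equation}\label{eq:test}
\sum_{j=1}^M\pi_{ji}^{\ell,q}P_j^{\ell-1}+\He\big[a_i^{\ell,q}(a_i^{\ell,q+1})^T\big]\prec P_i^\ell
\end{equation}
for all $i=1,\ldots,M$, $\theta\in\Theta$, $\ell=1,\ldots,r$ and $q=1,2,3$.
\end{definition}

We call $\Pi(\cdot)$, $\Pi^{\ell,q}$ and $a_i^{\ell,q}$ the \emph{multipliers}. For given $i$ and $\ell$, the three inequalities \eqref{eq:test} form a \emph{sign test}. Sign tests do not involve the system matrices, and the matrices $P_i^\ell$ with $\ell\ge1$ are not used online. The condition of \cite[Theorem 3]{Briat} is the case $r=0$, $M=N$, $p_i=i$, with $\Pi$ constant.

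\begin{proposition}\label{prop:suff}
If \eqref{eq:LM} and \eqref{eq:test} hold, then the system \eqref{eq:sys} with the rule \eqref{eq:rule} is globally exponentially stable, uniformly over all sequences of dwell-times in $\Theta$.
\end{proposition}
\begin{proof}
Let $V^\ell(\chi):=\min_i\chi^TP_i^\ell\chi$. Fix $\chi$, $i$ and $\ell$, and put $z_q:=\chi^Ta_i^{\ell,q}$. The product of the three numbers $z_qz_{q+1}$ is a square, so one of them is nonnegative. The corresponding inequality \eqref{eq:test} gives $V^{\ell-1}(\chi)\le\chi^TP_i^\ell\chi$. Hence $V^0\le V^1\le\cdots\le V^r$. By \eqref{eq:LM} and the compactness of $\Theta$, there is $\varepsilon>0$ such that
$$V^0(\chi_{k+1})\le V^r(\chi_{k+1})\le V^0(\chi_k)-\varepsilon|\chi_k|^2 .$$
Thus $\chi_k$ decays geometrically. On $(t_k,t_{k+1}]$ the state is bounded by a fixed multiple of $|\chi_k|$, and $T_k\le T_{max}$.
\end{proof}

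The converse relies on four lemmas. For $X=RR^T$ with $R\in\mathbb R^{d\times d}$, define
\begin{equation}\label{eq:H}
H(X):=(\tr X^{1/2})^2-\tr X=2\sum_{i<j}s_i(R)s_j(R)=2\|\wedge^2R\|_* .
\end{equation}
This function is continuous, positively homogeneous, and zero exactly when $X$ has rank at most one. Let
$$\mathcal E:=\{E\in\mathbb S^d:\ \tr(EY)\ge H(Y)\text{ for all }Y\succeq0\},\qquad \kappa:=1-\frac{1-\sqrt3/2}{d-1}.$$
The elements of $\mathcal E$ are positive semidefinite. The first lemma says that one sign test reduces $H$ by the factor $\kappa$.

\begin{lemma}\label{lem:H}
Let $X\in\mathbb S^d_{\succ0}$.
\begin{enumerate}[(a)]
\item Some $E_0\in\mathcal E$ satisfies $\tr(E_0X)=H(X)$.
\item There exist $E_1,E_2,E_3\in\mathcal E$, vectors $a^1,a^2,a^3$ and $E\succeq0$ such that $E_q+\He[a^q(a^{q+1})^T]=E$ for all $q$, and $\tr(EX)\le\kappa H(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
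The Cauchy-Schwarz inequality gives $(\tr Y^{1/2})^2\le\tr(Z^{-1})\tr(ZY)$ for $Z\succ0$ and $Y\succeq0$. Hence $Z-I\in\mathcal E$ whenever $Z\succ0$ and $\tr Z^{-1}=1$.

By orthogonal invariance, assume that $X=\diag(s_1^2,\ldots,s_d^2)$ with $s_1\ge\cdots\ge s_d>0$. Put $s:=\sum_is_i$ and $c:=s/(s_1+s_2)$. For $G\in\mathbb S^2_{\succ0}$, let
$$E(G):=\diag\big(c(I_2+G),\,s/s_3,\ldots,s/s_d\big)-I\succeq0 .$$
If $\det G=1$, then $\tr(I_2+G)^{-1}=1$, so $\tr(E(G)+I)^{-1}=1$ and $E(G)\in\mathcal E$. For $G_0:=\diag(s_2/s_1,s_1/s_2)$ we have $E(G_0)=sX^{-1/2}-I$, which proves (a).

Now let
$$G_q:=G_0^{1/2}\Big(\frac{\sqrt3}2I_2-\frac1{\sqrt3}\He[b_qb_{q+1}^T]\Big)G_0^{1/2},\qquad a^q:=\Big(\frac c{\sqrt3}\Big)^{1/2}\col(G_0^{1/2}b_q,0).$$
By \eqref{eq:b}, the middle factor of $G_q$ has eigenvalues $\sqrt3$ and $1/\sqrt3$. Therefore $E_q:=E(G_q)\in\mathcal E$. For each $q$, the matrix $E_q+\He[a^q(a^{q+1})^T]$ equals $E:=E(\frac{\sqrt3}2G_0)$, and
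$$\tr(EX)=H(X)-\big(1-\tfrac{\sqrt3}2\big)\,2cs_1s_2 .$$
Since the harmonic mean is increasing in its arguments,
$$H(X)=\sum_{i<j}(s_i+s_j)\frac{2s_is_j}{s_i+s_j}\le(d-1)s\,\frac{2s_1s_2}{s_1+s_2}=(d-1)\,2cs_1s_2 .$$
This proves (b).
\end{proof}

The second lemma describes the effect of the dynamics. For $x\ne0$, let $N_x:=I-xx^T/|x|^2$ and $w_x(X):=\tr(N_xX)$.

\begin{lemma}\label{lem:dyn}
Let $\Phi\in\mathbb R^{d\times d}$, $X\succeq0$ and $Y:=\Phi X\Phi^T$. Then $H(Y)\le s_1(\Phi)s_2(\Phi)H(X)$. If moreover $x\neq0$, $y=\Phi x$, $\|\Phi N_x\|\le L$ and $\nu>0$, then
\begin{align}
\tr Y&\le(1+1/\nu)\frac{|y|^2}{|x|^2}\tr X+(1+\nu)L^2w_x(X),\label{eq:d1}\\
w_y(Y)&\le L^2w_x(X)\quad\text{if }y\ne0,\label{eq:d2}\\
H(Y)&\le L\frac{|y|}{|x|}H(X)+dL^2w_x(X).\label{eq:d3}
\end{align}
\end{lemma}
\begin{proof}
Write $X=RR^T$. The first claim follows from \eqref{eq:H} and $\|\wedge^2\Phi\|=s_1(\Phi)s_2(\Phi)$. Next,
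$$\Phi R=\frac{yx^TR}{|x|^2}+(\Phi N_x)(N_xR),\qquad\|N_xR\|_F^2=w_x(X).$$
Young's inequality gives \eqref{eq:d1}, and multiplication on the left by $N_y$ gives \eqref{eq:d2}. Finally,
$$\wedge^2(\Phi R)=(\wedge^2\Phi)(I-\wedge^2N_x)(\wedge^2R)+\big(\wedge^2(\Phi N_x)\big)\big(\wedge^2(N_xR)\big).$$
The operator $I-\wedge^2N_x$ is the orthogonal projector onto $\{x\wedge z:z\perp x\}$. For $z\perp x$ we have $|x\wedge z|=|x||z|$ and $|y\wedge\Phi z|\le L|y||z|$. Taking nuclear norms, we obtain
$$H(Y)\le L\frac{|y|}{|x|}H(X)+L^2H(N_xXN_x).$$
Since $H(Z)\le d\tr Z$ for all $Z\succeq0$, this gives \eqref{eq:d3}.
\end{proof}

We now express \eqref{eq:LM} and \eqref{eq:test} as operations on sets. For a nonempty set $\mathcal P\subset\mathbb S^d$, let $F_{\mathcal P}(X):=\inf_{P\in\mathcal P}\tr(PX)$. We shall use the following fact:
\begin{equation}\label{eq:sep}
\begin{gathered}
\text{if }F_{\mathcal P}(X)<\tr(QX)\text{ for all nonzero }X\succeq0,\\
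\text{then }\bar P\prec Q\text{ for some }\bar P\in\conv\mathcal P .
\end{gathered}
\end{equation}
Indeed, otherwise the convex set $Q-\conv\mathcal P$ can be separated from the open cone $\mathbb S^d_{\succ0}$. This yields a nonzero $X\succeq0$ with $\tr((Q-P)X)\le0$ for all $P\in\mathcal P$, a contradiction. Also, if the elements of $\mathcal P$ are positive semidefinite, then $F_{\mathcal P}(X)\le F_{\mathcal P}(X+\varepsilon I)$. A continuous upper bound on $F_{\mathcal P}$ therefore extends from $X\succ0$ to $X\succeq0$. In particular, Lemma \ref{lem:H}(a) gives $F_{\mathcal E}=H$.

For a nonempty set $\mathcal P\subset\mathbb S^d_{\succ0}$, define two subsets of $\mathbb S^d_{\succ0}$:
\begin{itemize}
\item $Q\in\mathsf J\mathcal P$ if there is a pair $(p,K)$ such that, for each $\theta\in\Theta$, some $\bar P\in\conv\mathcal P$ satisfies $\Phi_{p,K}(\theta)^T\bar P\Phi_{p,K}(\theta)\prec Q$;
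\item $Q\in\mathsf T\mathcal P$ if there are $\bar P_q\in\conv\mathcal P$ and vectors $a^q$ such that $\bar P_q+\He[a^q(a^{q+1})^T]\prec Q$ for $q=1,2,3$.
\end{itemize}
Both operations preserve inclusions.

\begin{lemma}\label{lem:round}
Suppose that a pair $(p,K)$, a matrix $Q\succeq0$ and a scalar $c\ge0$ satisfy
$$F_{\mathcal P}\big(\Phi_{p,K}(\theta)X\Phi_{p,K}(\theta)^T\big)\le\tr(QX)+cH(X)$$
for all $X\succeq0$ and $\theta\in\Theta$. Then $F_{\mathsf T^r\mathsf J\mathcal P}(X)\le\tr(QX)+\kappa^rcH(X)$ for all $X\succeq0$ and $r\ge0$.
\end{lemma}
\begin{proof}
Let $E\in\mathcal E$ and $\varepsilon>0$. Applying \eqref{eq:sep} to the set $\Phi_{p,K}(\theta)^T\mathcal P\Phi_{p,K}(\theta)$ for each $\theta$ shows that $Q+cE+\varepsilon I\in\mathsf J\mathcal P$. Since $F_{\mathcal E}=H$, the case $r=0$ follows.

Assume the claim for $r$. Fix $X\succ0$ and take $E_q$, $a^q$ and $E$ from Lemma \ref{lem:H}(b). By \eqref{eq:sep}, there are $\bar P_q\in\conv(\mathsf T^r\mathsf J\mathcal P)$ with $\bar P_q\prec Q+\kappa^rcE_q+\varepsilon I$. Using the vectors $(\kappa^rc)^{1/2}a^q$, we get $Q+\kappa^rcE+\varepsilon I\in\mathsf T^{r+1}\mathsf J\mathcal P$. Evaluating at $X$ and letting $\varepsilon\to0$ proves the claim for $r+1$ and $X\succ0$, hence for all $X\succeq0$.
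\end{proof}

\begin{lemma}\label{lem:close}
Let $\mathcal P_0\subset\mathbb S^d_{\succ0}$ be nonempty, with $F_{\mathcal P_0}$ continuous on $\{X\succeq0\}$. Define the increasing sequence
\begin{equation}\label{eq:C}
\mathcal C_0:=\emptyset,\qquad\mathcal C_{j+1}:=\mathsf T^r\mathsf J(\mathcal P_0\cup\mathcal C_j).
\end{equation}
If there is $\nu\ge1$ such that $F_{\mathcal C_\nu}(X)<F_{\mathcal P_0}(X)$ for all $X\succeq0$ of trace one, then the conditions of level $r$ are feasible.
\end{lemma}
\begin{proof}
In the definition of $\mathsf J\mathcal P$, a matrix $\bar P$ that works at $\theta$ also works near $\theta$. By compactness and a partition of unity, $\bar P$ can be taken as a convex combination of finitely many fixed elements of $\mathcal P$, with weights continuous in $\theta$. Thus each element of $\mathsf J\mathcal P$ is produced by a finite subset of $\mathcal P$. The same is clearly true of $\mathsf T\mathcal P$.

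By compactness and the continuity of $F_{\mathcal P_0}$, the hypothesis still holds with $\mathcal C_\nu$ replaced by a finite subset $\mathcal Q_\nu$. By \eqref{eq:sep}, every element of $\mathcal P_0$ dominates an element of $\conv\mathcal Q_\nu$. For $j=\nu-1,\ldots,0$, choose finite sets $\mathcal Q_j\subset\mathcal C_j$ with $\mathcal Q_{j+1}\subset\mathsf T^r\mathsf J(\mathcal P_0\cup\mathcal Q_j)$. Put $\mathcal L^r:=\bigcup_j\mathcal Q_j$. The domination property gives $\mathsf J(\mathcal P_0\cup\mathcal L^r)=\mathsf J\mathcal L^r$, and so $\mathcal L^r\subset\mathsf T^r\mathsf J\mathcal L^r$.

We can therefore choose finite sets $\mathcal L^{r-1},\ldots,\mathcal L^0$ with $\mathcal L^\ell\subset\mathsf T\mathcal L^{\ell-1}$ and $\mathcal L^0\subset\mathsf J\mathcal L^r$. List each $\mathcal L^\ell$ as $P_1^\ell,\ldots,P_M^\ell$, with repetitions if necessary. These inclusions are exactly \eqref{eq:test} and \eqref{eq:LM}.
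\end{proof}

\subsection{Main results}

The level is determined by the open-loop constants
\begin{equation}\label{eq:LD}
L:=\max_{p,\,\theta\in\Theta}\|e^{\bar A\theta}\bar J_p^0\|,\qquad
D_0:=\max_{p,\,\theta\in\Theta}s_1(e^{\bar A\theta}\bar J_p^0)\,s_2(e^{\bar A\theta}\bar J_p^0).
\end{equation}
Set $D:=D_0$ if no gain is designed, that is, if $\bar J_p^1=0$ for all $p$. Set $D:=\max\{L,D_0\}$ otherwise.

\begin{theorem}\label{th:main}
Let $r\ge0$ be an integer such that $\kappa^rD<1$. This holds in particular for
\begin{equation}\label{eq:r}
r=1+\big\lfloor15(d-1)\ln\max\{1,L\}\big\rfloor .
\end{equation}
Then the following statements are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:sys} is stabilizable.
\item The conditions of level $r$ are feasible.
\item There exist data as in Definition \ref{def:level} and differentiable functions $S_i:[0,T_{max}]\to\mathbb S^d$ that satisfy \eqref{eq:test} and
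\begin{gather}
-\dot S_i(\tau)+\He[S_i(\tau)\bar A]\preceq0,\qquad P_i^r\preceq S_i(0),\label{eq:c1}\\
\bar J_i^T\Big(\sum_{j=1}^M\pi_{ji}(\theta)S_j(\theta)\Big)\bar J_i\prec P_i^0\label{eq:c2}
\end{gather}
for all $i$, $\tau\in[0,T_{max}]$ and $\theta\in\Theta$.
\item There exist $M$, labels and multipliers as in Definition \ref{def:level}, further multipliers $f_i^{\ell,q}\in\mathbb R^d$, matrices $\tilde P_i^\ell\in\mathbb S^d_{\succ0}$ and $U_i\in\mathbb R^{m\times d}$, and differentiable functions $\tilde S_i:[0,T_{max}]\to\mathbb S^d$ such that
\begin{gather}
\dot{\tilde S}_i(\tau)+\He[\bar A\tilde S_i(\tau)]\preceq0,\qquad\tilde S_i(0)\preceq\tilde P_i^r,\label{eq:e1}\\
\Xi_i(\theta):=\begin{bmatrix}\tilde P_i^0&\star\\ V_i(\theta)(\bar J_{p_i}^0\tilde P_i^0+\bar J_{p_i}^1U_i)&\diag_j\tilde S_j(\theta)\end{bmatrix}\succ0,\label{eq:e2}\\
W\big[(I-fh^T)\tilde P_i^\ell(I-fh^T)^T+ff^T\big]W^T\prec\diag(\tilde P_1^{\ell-1},\ldots,\tilde P_M^{\ell-1},1)\label{eq:e3}
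\end{gather}
for all $i$, $q$, $\ell=1,\ldots,r$, $\tau\in[0,T_{max}]$ and $\theta\in\Theta$. Here $V_i(\theta):=\col_j(\pi_{ji}(\theta)^{1/2}I)$, $f:=f_i^{\ell,q}$ and
$$g:=\frac{a_i^{\ell,q}+a_i^{\ell,q+1}}{\sqrt2},\qquad h:=\frac{a_i^{\ell,q}-a_i^{\ell,q+1}}{\sqrt2},\qquad W:=\begin{bmatrix}\col_j\big((\pi_{ji}^{\ell,q})^{1/2}I\big)\\ g^T\end{bmatrix}.$$
\end{enumerate}
Under (d), the rule \eqref{eq:rule} with $P_i^0=(\tilde P_i^0)^{-1}$ and $K_i=U_i(\tilde P_i^0)^{-1}$ makes the system globally exponentially stable, uniformly over all sequences of dwell-times in $\Theta$. For an arbitrary $r\geq0$, statements (b), (c) and (d) remain equivalent and imply (a).
\end{theorem}
\begin{proof}
We have $D\le\max\{1,L\}^2$ and $15(1-\sqrt3/2)>2$. Since $\kappa\le\exp(-(1-\sqrt3/2)/(d-1))$, the choice \eqref{eq:r} gives $\kappa^rD<1$. Proposition \ref{prop:suff} shows that (b) implies (a).

\medskip
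\noindent\textbf{Proof that (a) implies (b).} Let $\eta:=\kappa^rD<1$. For a constant $\Lambda\ge1$ to be chosen, put $\mathcal P_0:=\{I+\Lambda E:E\in\mathcal E\}$, so that
$$F_{\mathcal P_0}(X)=\tr X+\Lambda H(X).$$
Define $\mathcal C_j$ by \eqref{eq:C}. We verify the hypothesis of Lemma \ref{lem:close}.

\emph{Step 1: a uniform horizon.} Let $\mathcal B_0$ be the open unit ball of $\mathbb R^d$ and let
$$\mathcal B_{j+1}:=\mathcal B_0\cup\big\{x:\ \exists(p,v)\ \forall\theta\in\Theta,\ e^{\bar A\theta}(\bar J_p^0x+\bar J_p^1v)\in\mathcal B_j\big\}.$$
These sets increase, and they are open because $\Theta$ is compact. Let $\mathcal B$ be their union and suppose that $x\notin\mathcal B$. For each $(p,v)$, the successors of $x$ form a compact set. If it were contained in $\mathcal B$, it would be contained in some $\mathcal B_j$, and then $x\in\mathcal B_{j+1}$. So some dwell-time keeps the state outside $\mathcal B$. Iterating, every controller has a trajectory from $x$ with $|\chi_k|\ge1$ for all $k$, which contradicts (a). Hence $\mathcal B=\mathbb R^d$, and the sphere of radius 2 lies in $\mathcal B_\nu$ for some $\nu\ge1$.

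\emph{Step 2: following a stabilizing trajectory.} Let $\beta:=0$ if no gain is designed and $\beta:=1$ otherwise. Define $c_0:=0$ and $c_{j+1}:=L^2(c_j+3\nu+3+d)$. These constants do not depend on $\Lambda$. We claim that, for all $j\le\nu$, $x\in\mathcal B_j\setminus\mathcal B_0$ and $X\succeq0$,
\begin{equation}\label{eq:claim}
F_{\mathcal C_j}(X)\le\frac{(1+1/\nu)^j}{|x|^2}\tr X+\frac{\eta\Lambda}{|x|^\beta}H(X)+c_j\Lambda w_x(X).
\end{equation}
There is nothing to prove for $j=0$. Assume the claim for some $j<\nu$. Let $x\in\mathcal B_{j+1}\setminus\mathcal B_0$, take $(p,v)$ from the definition of $\mathcal B_{j+1}$, and set $K:=vx^T/|x|^2$. Fix $\theta\in\Theta$ and write
$$\Phi:=\Phi_{p,K}(\theta),\qquad y:=\Phi x\in\mathcal B_j,\qquad\bar y:=\max\{1,|y|\},\qquad Y:=\Phi X\Phi^T .$$
Since $KN_x=0$, we have $\|\Phi N_x\|\le L$ however large $v$ is. Moreover,
\begin{equation}\label{eq:succ}
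F_{\mathcal P_0\cup\mathcal C_j}(Y)\le\frac{(1+1/\nu)^j}{\bar y^2}\tr Y+\frac\Lambda{\bar y^\beta}H(Y)+c_j\Lambda L^2w_x(X).
\end{equation}
When $|y|<1$, this follows from the formula for $F_{\mathcal P_0}$. When $|y|\ge1$, it follows from \eqref{eq:claim} at $y$, from $\eta<1$ and from \eqref{eq:d2}. Lemma \ref{lem:dyn} also gives
$$\bar y^{-\beta}H(Y)\le D|x|^{-\beta}H(X)+dL^2w_x(X),$$
by its first claim if $\beta=0$ and by \eqref{eq:d3} if $\beta=1$. Insert this inequality and \eqref{eq:d1} in \eqref{eq:succ}. Since $(1+1/\nu)^j\le3$ and $\Lambda\ge1$, we obtain
$$F_{\mathcal P_0\cup\mathcal C_j}(Y)\le\frac{(1+1/\nu)^{j+1}}{|x|^2}\tr X+\frac{D\Lambda}{|x|^\beta}H(X)+c_{j+1}\Lambda w_x(X).$$
The right-hand side does not depend on $\theta$, and the sum of its first and last terms is $\tr(QX)$ for some $Q\succeq0$. Lemma \ref{lem:round} now gives \eqref{eq:claim} for $j+1$.

\emph{Step 3: choice of $\Lambda$.} Choose first $\delta>0$ and then $\Lambda\ge1$ such that
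$$c_\nu d\,\delta\le4(1-\eta),\qquad(1-\eta)\delta\Lambda\ge L^2 .$$
Let $X\succeq0$ have trace one and eigenvalues $s_1^2\ge\cdots\ge s_d^2$, with $s_i\geq0$.

Suppose that $H(X)\le\delta$. Let $x$ be an eigenvector for $s_1^2$ with $|x|=2$. Then $H(X)\ge2s_1\sum_{i\ge2}s_i\ge2s_1w_x(X)^{1/2}$ and $s_1^2\ge1/d$. Hence $w_x(X)\le dH(X)^2/4\le d\,\delta H(X)/4$, and \eqref{eq:claim} yields
$$F_{\mathcal C_\nu}(X)\le\tfrac34+\eta\Lambda H(X)+(1-\eta)\Lambda H(X)<F_{\mathcal P_0}(X).$$

Suppose instead that $H(X)>\delta$. We use the first mode with zero gain. By Lemma \ref{lem:dyn}, for all $Z\succeq0$ and $\theta\in\Theta$,
$$F_{\mathcal P_0}\big(\Phi_{1,0}(\theta)Z\Phi_{1,0}(\theta)^T\big)\le L^2\tr Z+D\Lambda H(Z).$$
Lemma \ref{lem:round} and the inclusion $\mathcal C_1\subset\mathcal C_\nu$ give
$$F_{\mathcal C_\nu}(X)\le L^2+\eta\Lambda H(X)\le\Lambda H(X)<F_{\mathcal P_0}(X).$$
Lemma \ref{lem:close} therefore applies, and (b) holds.

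\medskip
\noindent\textbf{Proof that (b) is equivalent to (c).} The argument is that of \cite{Briat}, except that each function $S_i$ starts from a single matrix $P_i^r$. This is what allows $\Pi$ to depend on $\theta$. Given (b), take $S_i(\tau)=e^{\bar A^T\tau}P_i^re^{\bar A\tau}$. Conversely, \eqref{eq:c1} shows that $e^{-\bar A^T\tau}S_i(\tau)e^{-\bar A\tau}$ is nondecreasing and dominates $P_i^r$. Hence $S_i(\theta)\succeq e^{\bar A^T\theta}P_i^re^{\bar A\theta}$, and \eqref{eq:c2} implies \eqref{eq:LM}.

\medskip
\noindent\textbf{Proof that (b) is equivalent to (d).} Let $\tilde P_i^\ell=(P_i^\ell)^{-1}$ and $U_i=K_i\tilde P_i^0$. If \eqref{eq:LM} holds, then $\tilde S_i(\tau)=e^{-\bar A\tau}\tilde P_i^re^{-\bar A^T\tau}$ satisfies \eqref{eq:e1}, and a Schur complement gives \eqref{eq:e2}. Conversely, \eqref{eq:e1} and \eqref{eq:e2} imply $0\prec\tilde S_i(\theta)\preceq e^{-\bar A\theta}\tilde P_i^re^{-\bar A^T\theta}$ on $\Theta$. Inverting this inequality and taking a Schur complement in \eqref{eq:e2} gives \eqref{eq:LM}.

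It remains to compare \eqref{eq:test} with \eqref{eq:e3}. Write $P:=P_i^\ell$ and $Z:=\diag(P_1^{\ell-1},\ldots,P_M^{\ell-1},1)$. Since $\He[a_i^{\ell,q}(a_i^{\ell,q+1})^T]=gg^T-hh^T$, the inequality \eqref{eq:test} reads $W^TZW\prec P+hh^T$. This is equivalent to $W(P+hh^T)^{-1}W^T\prec Z^{-1}$. Completing the square, as in the Joseph form of the Kalman update, we have
$$(I-fh^T)P^{-1}(I-fh^T)^T+ff^T=(P+hh^T)^{-1}+(1+h^TP^{-1}h)(f-f_*)(f-f_*)^T,$$
where $f_*:=P^{-1}h/(1+h^TP^{-1}h)$. Thus \eqref{eq:test} holds if and only if \eqref{eq:e3} holds for some $f$.

The assertion on stability follows from Proposition \ref{prop:suff}. The hypothesis $\kappa^rD<1$ was used only to prove that (a) implies (b).
\end{proof}

For fixed labels and multipliers, the conditions in (d) are LMIs in $(\tilde P,\tilde S,U)$, and they are affine in the system matrices. No computable function of the data can bound the number $M$. Indeed, when $A=0$, $m=0$ and the $J_p$ are integer matrices, feasibility for given $M$ and $r$ is decidable by the Tarski-Seidenberg theorem, whereas stabilizability is undecidable \cite[Section 4.1]{JM}.

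For area-contracting systems without gains to design, the dwell-time dependent Metzler matrix suggested in \cite{Briat} is enough, provided that modes may be repeated.

\begin{corollary}
Assume that no gain is designed and that $D_0<1$. Then \eqref{eq:sys} is stabilizable if and only if there exist $M$, labels $p_i$, matrices $P_i\in\mathbb S^d_{\succ0}$ and a continuous stochastic matrix $\Pi(\theta)$ such that
$$\Phi_i(\theta)^T\Big(\sum_{j=1}^M\pi_{ji}(\theta)P_j\Big)\Phi_i(\theta)\prec P_i\qquad\text{for all }i\text{ and all }\theta\in\Theta .$$
\end{corollary}
\begin{proof}
Take $r=0$ in Theorem \ref{th:main}.
\end{proof}

The next result shows that the constant 15 in \eqref{eq:r} cannot be replaced by a constant below $2/\ln(4/3)\approx6.95$, and that the threshold $\kappa^rD<1$ is exact for planar jump systems.

\begin{proposition}\label{prop:sharp}
In each of the following cases there is a stabilizable system with $A=0$, $m=0$ and finitely many modes for which the conditions of level $r$ are infeasible:
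\begin{enumerate}[(a)]
\item $d\ge2$ and $L>1$ are prescribed, and $r<2(d-1)\ln L/\ln(4/3)$;
\item $d=2$, $r\ge0$ is prescribed, and $\kappa^rD=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume that \eqref{eq:LM} and \eqref{eq:test} hold, and let $\delta_\ell:=\min_i\det P_i^\ell$. By the log-concavity of the determinant, every convex combination of the $P_j^\ell$ has determinant at least $\delta_\ell$.

Fix $i$ and $\ell\ge1$, and put $z_q:=(P_i^\ell)^{-1/2}a_i^{\ell,q}$. For some $q$, the numbers $\alpha:=z_q^Tz_{q+1}$ and $t:=|z_q||z_{q+1}|$ satisfy $\alpha\ge-t/2$. This is trivial if some $z_q$ vanishes, and follows from $|\sum_qz_q/|z_q||^2\ge0$ otherwise. By \eqref{eq:test}, the matrix $I-\He[z_qz_{q+1}^T]$ is positive definite. Its eigenvalues are $1-\alpha\pm t$ and $d-2$ ones, so $1-\alpha>0$ and
$$\frac{\delta_{\ell-1}}{\det P_i^\ell}\le(1-\alpha)^2-t^2\le(1+t/2)^2-t^2\le\frac43 .$$
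Hence $\delta_0\le(4/3)^r\delta_r$. Taking determinants in \eqref{eq:LM}, for an index $i$ with $\det P_i^0=\delta_0$, we find
\begin{equation}\label{eq:det}
(\det\Phi_i(\theta))^2<(4/3)^r .
\end{equation}

Now let $0<\lambda<1<L$ and $J_p:=LI-(L-\lambda)\xi_p\xi_p^T$, where the $\xi_p$ form a finite net of the unit sphere. If the net is fine enough, then $\min_p|J_px|\le\frac{1+\lambda}2|x|$ for all $x$, so the system is stabilizable. All modes have norm $L$ and determinant $\lambda L^{d-1}$. In case (a), the inequality \eqref{eq:det} fails for $\lambda$ close to 1. In case (b), take $\lambda=1/2$ and $L=2(4/3)^{r/2}$. Then $D=(4/3)^{r/2}=\kappa^{-r}$, and \eqref{eq:det} fails again.
\end{proof}

We finally identify the systems that need no sign test. Statement (b) below is the $S$-procedure condition of \cite{HKD}, extended to repeated modes and dwell-time dependent multipliers. For periodic sampling, statement (c) amounts to the periodic stabilizability studied in \cite{FGJ,FT}.

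\begin{proposition}\label{prop:zero}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item The conditions of level $0$ are feasible.
\item There exist $M$, labels, gains, matrices $P_i\in\mathbb S^d_{\succ0}$ and continuous functions $\alpha_{ijl},\beta_{ijl}:\Theta\to\mathbb R_{\ge0}$ such that, on $\Theta$ and for all $i,j$,
$$\Phi_i^TP_j\Phi_i-P_i\prec\sum_l\alpha_{ijl}(P_i-P_l)+\sum_l\beta_{ijl}\Phi_i^T(P_j-P_l)\Phi_i .$$
\item The mode and the gain used at $t_k$ can be chosen as functions of $T_0,\ldots,T_{k-1}$, independently of the initial state, so that the transition matrix from $t_0$ to $t_k$ tends to zero for every sequence of dwell-times in $\Theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (a) gives (b) with $\alpha_{ijl}=0$ and $\beta_{ijl}=\pi_{li}$.

Assume (b). Define $X_0:=I$, $i_k\in\argmin_i\tr(P_iX_k)$ and $X_{k+1}:=\Phi_{i_k}(T_k)X_k\Phi_{i_k}(T_k)^T$. Take the trace of the inequality with $(i,j)=(i_k,i_{k+1})$ against $X_k$. The right-hand side is nonpositive, so
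$$\tr(P_{i_{k+1}}X_{k+1})\le\tr(P_{i_k}X_k)-\varepsilon\tr X_k$$
for a fixed $\varepsilon>0$. Hence $X_k\to0$, which is (c).

Assume (c). Define the sets $\mathcal B_j$ of Step 1 in $\mathbb R^{d\times d}$, using the spectral norm, the actions $(p,K)$ and the maps $R\mapsto\Phi_{p,K}(\theta)R$. The same argument shows that $2I\in\mathcal B_\nu$ for some $\nu$. Take $r=0$ and $\mathcal P_0=\{I\}$ in \eqref{eq:C}. We show by induction that every $R\in\mathcal B_j\setminus\mathcal B_0$ satisfies $R^TQR\prec I$ for some $Q\in\mathcal C_j$.

Let $R\in\mathcal B_{j+1}\setminus\mathcal B_0$, with action $(p,K)$, and write $\Phi=\Phi_{p,K}(\theta)$. For each $\theta$, some $P\in\mathcal P_0\cup\mathcal C_j$ satisfies $\|P^{1/2}\Phi R\|<1$. By compactness, finitely many matrices $P$ suffice, with a uniform margin. So there is $\varepsilon>0$ such that, for each $\theta$, one of them satisfies $P^{1/2}\Phi(RR^T+\varepsilon I)\Phi^TP^{1/2}\prec I$. This means that $\Phi^TP\Phi\prec Q:=(RR^T+\varepsilon I)^{-1}$. Thus $Q\in\mathcal C_{j+1}$ and $R^TQR\prec I$.

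For $R=2I$ we obtain $Q\in\mathcal C_\nu$ with $Q\prec I/4$, and Lemma \ref{lem:close} gives (a).
\end{proof}

Once modes may be repeated, the $S$-procedure conditions in (b) therefore certify the same systems as the Lyapunov-Metzler conditions. A comparison of this kind is raised as a question in \cite{KDH}.

\subsection{Numerical verification of the conditions and asymptotic exactness}

A polynomial matrix is SOS if it equals $Z^TZ$ for some polynomial matrix $Z$. We use the following case of the matrix Positivstellensatz of \cite{SH}. If a symmetric polynomial matrix $Z$ is positive definite on $[a,b]$, then $Z(\theta)-(\theta-a)(b-\theta)\Delta(\theta)$ is SOS for some SOS matrix $\Delta$. For a given degree, the program in Box 1 is a finite-dimensional semidefinite program.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Box 1.} Fix $M$, the labels, the constant multipliers, and polynomials $\omega_{ji}$ with $\sum_j\omega_{ji}^2\ge1$ on $\Theta$. Define $\Xi_i$ by \eqref{eq:e2} with $V_i=\col_j(\omega_{ji}I)$. Find $\tilde P_i^\ell\succ0$, $U_i$, symmetric polynomial matrices $\tilde S_i$, SOS matrices $\Gamma_i,\Delta_i$ and $\varepsilon>0$ such that, for all $i$:
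\begin{itemize}
\item $\tilde S_i(0)\preceq\tilde P_i^r$, and \eqref{eq:e3} holds for all $\ell$ and $q$;
\item $-\dot{\tilde S}_i(\tau)-\He[\bar A\tilde S_i(\tau)]-\tau(T_{max}-\tau)\Gamma_i(\tau)$ is SOS;
\item $\Xi_i(\theta)-\varepsilon I-(\theta-T_{min})(T_{max}-\theta)\Delta_i(\theta)$ is SOS.
\end{itemize}}}
\end{center}

\begin{theorem}
Let $\kappa^rD<1$. The system \eqref{eq:sys} is stabilizable if and only if the program in Box 1 is feasible for some choice of the fixed data and some degree.
\end{theorem}
\begin{proof}
A solution of the program satisfies \eqref{eq:e1} and \eqref{eq:e3}. By a Schur complement, it also satisfies \eqref{eq:e2} with the weights $\pi_{ji}:=\omega_{ji}^2/\sum_l\omega_{li}^2\le\omega_{ji}^2$. So Theorem \ref{th:main}(d) holds.

Conversely, take the solution of (d) constructed from (b), and replace $\tilde S_i(\tau)$ by
$$e^{-\bar A\tau}\big(\tilde P_i^r-\mu(1+\tau)I\big)e^{-\bar A^T\tau}.$$
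For $\mu>0$, both inequalities in \eqref{eq:e1} are then strict. For small $\mu$, the inequality \eqref{eq:e2} persists, even with $V_i$ multiplied by $1+\mu$. Approximate $\tilde S_i$ in the $C^1$ norm by a symmetric polynomial matrix, and $(1+\mu)\pi_{ji}^{1/2}$ uniformly by a polynomial $\omega_{ji}$. For close enough approximations the strict inequalities are preserved and $\sum_j\omega_{ji}^2\ge1$. For small $\varepsilon$, the Positivstellensatz provides $\Gamma_i$ and $\Delta_i$.
\end{proof}

\section{Results for sampled-data impulsive switched systems}

\subsection{Preliminaries}

We return to \eqref{eq:gen}. With the old mode $o=\sigma(t_k)$ and the new mode $p=\sigma(t_k^+)$, the dynamics are
\begin{equation}\label{eq:sw}
\chi_{k+1}=e^{\bar A_pT_k}(\bar J_{p,o}^0\chi_k+\bar J_{p,o}^1v_k),
\end{equation}
where the matrices are built from $A_p$, $B_p$ and $J_{p,o}$ as in \eqref{eq:sys}. Define $L$, $D_0$ and $D$ as before, with the maxima in \eqref{eq:LD} taken over all matrices $e^{\bar A_p\theta}\bar J_{p,o}^0$. Each old mode $o$ has its own labels $p_{o,i}$, gains $K_{o,i}$ and matrices $P_{o,i}^\ell\in\mathbb S^d_{\succ0}$. The rule is
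\begin{equation}\label{eq:rule2}
i_k\in\argmin_i\chi_k^TP_{o,i}^0\chi_k,\qquad\sigma(t_k^+)=p_{o,i_k},\qquad v_k=K_{o,i_k}\chi_k .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{th:sw}
Let $\kappa^rD<1$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:sw} is stabilizable.
\item There exist $M$ and, for each $o$, labels, gains, matrices $P_{o,i}^\ell$ and multipliers that satisfy \eqref{eq:test} and
\begin{equation}\label{eq:LMsw}
\hat J^Te^{\bar A_p^T\theta}\Big(\sum_{j=1}^M\pi_{o,ji}(\theta)P_{p,j}^r\Big)e^{\bar A_p\theta}\hat J\prec P_{o,i}^0
\end{equation}
for all $i$ and $\theta\in\Theta$, where $p=p_{o,i}$ and $\hat J=\bar J_{p,o}^0+\bar J_{p,o}^1K_{o,i}$.
\end{enumerate}
Under (b), the rule \eqref{eq:rule2} makes the system globally exponentially stable, uniformly over all sequences of dwell-times in $\Theta$.
\end{theorem}
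\begin{proof}
Assume (b) and let $V_o^\ell(\chi):=\min_i\chi^TP_{o,i}^\ell\chi$. As in Proposition \ref{prop:suff}, we have $V_p^0\le V_p^r$ for each $p$. Then \eqref{eq:LMsw} gives $V_p^0(\chi_{k+1})\le V_o^0(\chi_k)-\varepsilon|\chi_k|^2$, which proves exponential stability and (a).

For the converse, replace sets of matrices by $N$-tuples of sets, indexed by the old mode. Let $\mathsf T$ act on each component. Let the component $o$ of $\mathsf J\mathcal P$ consist of the matrices $Q\succ0$ for which there is $(p,K)$ such that, for each $\theta$, some convex combination $\bar P$ of the component $p$ of $\mathcal P$ satisfies $\Phi^T\bar P\Phi\prec Q$, where $\Phi=e^{\bar A_p\theta}(\bar J_{p,o}^0+\bar J_{p,o}^1K)$. Lemma \ref{lem:round} holds with its hypothesis on the component $p$ and its conclusion on the component $o$. Lemma \ref{lem:close} holds with its hypothesis on every component, and yields (b). The proofs of both lemmas are unchanged.

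Take every component of $\mathcal P_0$ equal to $\{I+\Lambda E:E\in\mathcal E\}$. Step 1, applied to pairs $(o,x)$, gives $\nu$ such that $\mathcal B_\nu$ contains all pairs with $|x|=2$. Step 2, with the successor $(p,y)$, proves \eqref{eq:claim} for the component $o$ of $\mathcal C_j$ whenever $(o,x)\in\mathcal B_j\setminus\mathcal B_0$. Its constants do not depend on $o$. Step 3 then applies to every component with the same $\delta$ and $\Lambda$.
\end{proof}

The clock-dependent forms follow as in Theorem \ref{th:main}, with one function $S_{p,j}$ or $\tilde S_{p,j}$, governed by $\bar A_p$, for each matrix $P_{p,j}^r$. A solution of the conditions of \cite[Theorem 12]{Briat}, with matrices $P_i$ and closed-loop jumps $\bar J_{i,o}$, gives a solution of \eqref{eq:LMsw} with $r=0$, $p_{o,i}=i$ and $P_{o,i}^0=\bar J_{i,o}^TP_i\bar J_{i,o}+\varepsilon I$ for small $\varepsilon>0$.

\section{Examples}\label{sec:ex}

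\subsection{Example 1. The Metzler matrix must depend on the dwell-time}

Write $\Theta=[T_c-T_r,T_c+T_r]$ with $T_r>0$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take $m=0$, $0<\gamma<1$, $\omega>0$ and
$$A=\diag(\omega,-\omega),\qquad J_p=\gamma e^{-AT_c}\mathbf 1e_p^T,\quad p=1,2,\qquad\mathbf 1:=e_1+e_2 .$$
Then $e^{A\theta}J_p=\gamma ze_p^T$, where $z=\col(e^{\omega(\theta-T_c)},e^{-\omega(\theta-T_c)})$. Choose $r=0$, $M=2$, $p_i=i$ and
$$P_i^0=e_ie_i^T+\varepsilon I,\qquad\pi_{1i}=z_2^2/|z|^2,\qquad\pi_{2i}=z_1^2/|z|^2 .$$
The left-hand side of \eqref{eq:LM} is $\gamma^2(2/|z|^2+\varepsilon|z|^2)e_ie_i^T$, and $|z|^2\ge2$. So \eqref{eq:LM} holds for small $\varepsilon$, whatever the value of $\omega$.

Suppose now that the conditions hold with a constant $\Pi$, for some $M$ and $r$. By convexity, \eqref{eq:LM} remains true when $\Phi_i(\theta)$ is replaced by the average of its values at the endpoints of $\Theta$, which is $\gamma\cosh(\omega T_r)\mathbf 1e_{p_i}^T$. Evaluating at $\mathbf 1$ and minimizing over $i$ gives
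$$\gamma^2\cosh^2(\omega T_r)V^r(\mathbf 1)<V^0(\mathbf 1)\le V^r(\mathbf 1).$$
A constant $\Pi$ thus requires $\gamma<1/\cosh(\omega T_r)$. The loss is unbounded as $\omega$ grows, already with two states and two modes.

\subsection{Example 2. A co-design problem that needs a sign test}

Let $n=3$, $m=1$, $N=3$ and $T_{max}<\ln3$. For any skew-symmetric $\Omega\in\mathbb R^{2\times2}$, take
$$A=\diag(\Omega,1),\quad B=\col(0,0,1),\quad J_p=\diag(C_p,1),\quad C_p:=(2I_2-1.4\,b_pb_p^T)^{1/2}.$$
The input is needed for the third state, and the jumps are needed for the first two. Whatever the gains, the leading $2\times2$ block of a transition matrix is a product of matrices $e^{\Omega\theta}C_p$, each of determinant $\sqrt{1.2}$. So Proposition \ref{prop:zero}(c) fails. The Lyapunov-Metzler and $S$-procedure conditions are therefore infeasible, even with repeated modes and dwell-time dependent multipliers.

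One layer of sign tests suffices. Take $M=3$, $p_i=i$ and $K_i=[\,0\ \ 0\ \ {-2}\ \ 0\,]$, so that
$$\Phi_i(\theta)=\diag\Big(e^{\Omega\theta}C_i,\begin{bmatrix}2-e^\theta&0\\-2&0\end{bmatrix}\Big).$$
With $Z:=\diag(1,\varepsilon)$, let
$$P_i^0=\diag(C_i^2+\varepsilon I_2,Z),\qquad P_i^1=\diag(I_2,(1+\varepsilon)Z),\qquad a_i^{1,q}=\sqrt{0.7}\,\col(b_q,0,0),$$
and let $\pi_{ji}^{1,q}=1$ for $j=q+2$. Since $|2-e^\theta|<1$ on $\Theta$, the inequality \eqref{eq:LM} holds for small $\varepsilon$ and any $\Pi$. By \eqref{eq:b},
$$C_{q+2}^2+0.7\He[b_qb_{q+1}^T]=0.95\,I_2 ,$$
so \eqref{eq:test} holds for $\varepsilon<0.05$.

The example of Stanford and Urbano \cite{SU} behaves in the same way. In the form given in \cite{JM}, it consists of a rotation by $\pi/4$ and the matrix $\diag(1/2,2)$, and it is stabilizable. Here $D=1$, so level 1 is feasible by Theorem \ref{th:main}, while level 0 is infeasible by \eqref{eq:det}.

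\section{Conclusion}

With repeated modes, a dwell-time dependent Metzler matrix and sign tests, Lyapunov-Metzler conditions characterize the stabilizability of linear impulsive and switched impulsive systems under a range dwell-time constraint. The number of layers needed is explicit in the open-loop data and has the optimal worst-case order. The efficient selection of the labels and of the multipliers is not addressed here and remains the main computational question.

\begin{thebibliography}{99}

\bibitem{GC} J.~C. Geromel and P.~Colaneri, ``Stability and stabilization of discrete time switched systems,'' \emph{International Journal of Control}, vol.~79, pp.~719--728, 2006.

\bibitem{Briat} C.~Briat, ``Co-design of aperiodic sampled-data min-jumping rules for linear impulsive, switched impulsive and sampled-data systems,'' arXiv:1703.01509, 2017.

\bibitem{AS} L.~I. Allerhand and U.~Shaked, ``Robust stability and stabilization of linear switched systems with dwell time,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, pp.~381--386, 2011.

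\bibitem{Briat13} C.~Briat, ``Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints,'' \emph{Automatica}, vol.~49, pp.~3449--3457, 2013.

\bibitem{ZAHV} W.~Zhang, A.~Abate, J.~Hu, and M.~P. Vitus, ``Exponential stabilization of discrete-time switched linear systems,'' \emph{Automatica}, vol.~45, pp.~2526--2536, 2009.

\bibitem{FJ} M.~Fiacchini and M.~Jungers, ``Necessary and sufficient condition for stabilizability of discrete-time linear switched systems: A set-theory approach,'' \emph{Automatica}, vol.~50, pp.~75--83, 2014.

\bibitem{FGJ} M.~Fiacchini, A.~Girard, and M.~Jungers, ``On the stabilizability of discrete-time switched linear systems: Novel conditions and comparisons,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, pp.~1181--1193, 2016.

\bibitem{FT} M.~Fiacchini and S.~Tarbouriech, ``Control co-design for discrete-time switched linear systems,'' \emph{Automatica}, vol.~82, pp.~181--186, 2017.

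\bibitem{HKD} W.~P. M.~H. Heemels, A.~Kundu, and J.~Daafouz, ``On Lyapunov-Metzler inequalities and S-procedure characterizations for the stabilization of switched linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, pp.~4593--4597, 2017.

\bibitem{KDH} A.~Kundu, J.~Daafouz, and W.~P. M.~H. Heemels, ``Stabilization of discrete-time switched linear systems: Lyapunov-Metzler inequalities versus S-procedure characterizations,'' in \emph{20th IFAC World Congress}, 2017.

\bibitem{SU} D.~P. Stanford and J.~M. Urbano, ``Some convergence properties of matrix sets,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~15, pp.~1132--1140, 1994.

\bibitem{JM} R.~M. Jungers and P.~Mason, ``On feedback stabilization of linear switched systems via switching signal control,'' \emph{SIAM Journal on Control and Optimization}, vol.~55, pp.~1179--1198, 2017; arXiv:1601.08141.

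\bibitem{LH} D.~Lee and J.~Hu, ``Periodic stabilization of switched linear systems revisited,'' in \emph{American Control Conference}, 2016.

\bibitem{ADG25} T.~Alves Lima, M.~Della Rossa, and A.~Girard, ``Feedback stabilization of switched systems under arbitrary switching: A convex characterization,'' arXiv:2506.03759, 2025.

\bibitem{ADG26} T.~Alves Lima, M.~Della Rossa, and A.~Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.

\bibitem{VW} G.~Vidal and R.~F. Werner, ``Computable measure of entanglement,'' \emph{Physical Review A}, vol.~65, 032314, 2002.

\bibitem{SBL} A.~Saxena, P.~Bonami, and J.~Lee, ``Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations,'' \emph{Mathematical Programming}, vol.~124, pp.~383--411, 2010.

\bibitem{SH} C.~W. Scherer and C.~W.~J. Hol, ``Matrix sum-of-squares relaxations for robust semi-definite programs,'' \emph{Mathematical Programming}, vol.~107, pp.~189--211, 2006.

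\end{thebibliography}

\end{document}
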